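\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\FCR}{\mathrm{FCR}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{A counting proof of false coverage rate control\\ for informative conformal prediction sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conformal prediction set is often worth reporting only if it is informative, for example short enough or disjoint from a null region. Gazin, Heller, Marandon and Roquain proved that their procedure \texttt{InfoSP}, which reports only such sets, controls the false coverage rate (FCR) in the iid and class-conditional models. We give a self-contained proof of this theorem by counting. Exchange one of the $m$ test points with each of its calibration points in turn, and rerun the procedure at level $\alpha$. The runs that make an error at this position all select the same number $r$ of points, and they form at most a fraction $\alpha r/m$ of all runs. Averaging gives the theorem. The proof uses no conditional distribution, no positive dependence and no auxiliary procedure. It treats both models at once and allows tied scores. It also shows that the iterative form of \texttt{InfoSP} controls the FCR for an arbitrary notion of informativeness, monotone or not.
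\end{abstract}

\section{Introduction}

Conformal prediction turns the output of a learning algorithm into a set that contains the unknown outcome with a prescribed probability \citep{papadopoulos,vovk}. In its split version, the data are pairs $Z_k=(X_k,Y_k)\in\mathcal X\times\mathcal Y$, $k\in[n+m]$. The first $n$ pairs are observed and used for calibration. The last $m$ are test points, whose outcomes are hidden. When $m$ is large, one typically acts on a prediction set only if it belongs to a given collection $\cI$ of \emph{informative} sets.

\begin{example}\label{ex:info}
In regression, $\cI$ may consist of the intervals of length at most $2\lambda$, or of those that avoid a null range. In classification, it may consist of the sets with at most $k_0$ labels, or of those that omit a null class.
\end{example}

Discarding the other sets biases coverage. For a procedure that selects $\cS\subset[m]$ and reports a set $\cC_i$ for each $i\in\cS$, the relevant error is the false coverage rate \citep{BY2005,bao},
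\begin{equation}\label{eq:fcr}
\FCR=\sum_{i=1}^m\E\left[\frac{\ind{i\in\cS,\ Y_{n+i}\notin\cC_i}}{1\vee|\cS|}\right].
\end{equation}
The procedure \texttt{InfoSP} of \citet{gazin} finds the largest $r$ such that at least $r$ test points have an informative set at level $\alpha r/m$, and reports those sets. Their main theorem (Theorem~3.1; numbers refer to the revised arXiv text) states that $\FCR\le\alpha$ in two models. In the \emph{iid model}, the $Z_k$ are independent with a common law. In the \emph{class-conditional model}, $\mathcal Y=[K]$, the labels are fixed, and the $X_k$ are independent with a law that depends only on $Y_k$. The difficulty is that one calibration sample determines both the selection and the coverage errors.

Our main contribution is a shorter and more elementary proof of this theorem, given in full in \S\ref{sec:proof}. Its only probabilistic step is that exchanging two observations preserves the law of the data. The rest is a deterministic count. The guarantee for the companion procedure \texttt{InfoSCOP} follows (\S\ref{sec:scop}). Second, the same count removes the monotonicity assumption on $\cI$, provided that the procedure is run in its iterative form (\S\ref{sec:nonmono}).

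Table~\ref{tab:runs} shows the idea for $n=5$, $m=3$, $\alpha=1/2$ and the score $|y-\mu(x)|/\sigma(x)$. At level $\alpha r/m=r/6$, the interval is $\mu(x)\pm s\sigma(x)$, where $s$ is the $r$th largest calibration score. Call it informative if $s\sigma(x)\le9$. Suppose that the calibration points and the first test point have $\sigma=1$ and scores $1,\dots,6$ in some order, and that the other two test points have $\sigma=2$ and $\sigma=4$. The number selected depends on which of the six points is the test point, but it is the same in all the cases that produce an error. On average the first position contributes $(\frac12+\frac12)/6=\alpha/m$.

\begin{table}[h]
\centering
\begin{tabular}{l|cccccc}
Score of the first test point & 6&5&4&3&2&1\\ \hline
Thresholds $s$ for $r=1,2,3$ & 5,4,3&6,4,3&6,5,3&6,5,4&6,5,4&6,5,4\\
Number selected & \textbf{2}&\textbf{2}&1&1&1&1\\
Error at the first position & \textbf{yes}&\textbf{yes}&no&no&no&no
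\end{tabular}
\caption{Six runs of \texttt{InfoSP} on the same observations.}\label{tab:runs}
\end{table}

\subsection{Relation to previous work}

To our knowledge, the existing proofs of the theorem in both models are the two given by \citet{gazin}. Both establish a positive dependence property of conformal $p$-values and then apply an inequality of \citet{BR2008}. The proof below rests on an invariance instead. Its closest relative is the leave-one-out argument of \citet{marandon} for novelty detection. In \S\ref{sec:connections} we compare these proofs, discuss later work, and credit the ideas that we borrow.

\section{Preliminaries}

\subsection{Notation}

We write $[m]=\{1,\dots,m\}$, fix $\alpha\in(0,1)$, and put $t_r=\alpha r/m$. The real-valued score function $S_y(x)$ is fitted on independent data and treated as fixed. The score of the $k$th observation is $V_k=S_{Y_k}(X_k)$. Ties are allowed. All procedures are assumed measurable.

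\subsection{Conformal prediction sets}

A label $y$ is calibrated on a set of indices $D_y$. In the iid model we use \emph{full calibration}, $D_y=[n]$. In the class-conditional model we use \emph{class calibration}, $D_y=\{h\in[n]:Y_h=y\}$. The $p$-values and the level-$t$ prediction set at test position $j$ are
\[
p_j^{(y)}=\frac{1+|\{h\in D_y:V_h\ge S_y(X_{n+j})\}|}{1+|D_y|},
\qquad
\cC_j^t=\{y\in\mathcal Y:p_j^{(y)}>t\}.
\]
The \emph{pool} of position $i$ is $G_i=D_{Y_{n+i}}\cup\{n+i\}$. In both models it is nonrandom, and
\begin{equation}\label{eq:swap}
\text{for $k\in G_i$, exchanging $Z_k$ and $Z_{n+i}$ preserves the law of the data and every $D_y$.}
\end{equation}
We use nothing else about the models. Independence can therefore be replaced by invariance of the joint law under all permutations (first model) or under label-preserving permutations (second model).

\subsection{Informative sets}

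The positions that are informative at level $t_r$ form the set
\[
A(r)=\{j\in[m]:\cC_j^{t_r}\in\cI\},\quad r\in[m],\qquad A(0)=\emptyset.
\]

\begin{assumption}\label{as:mono}
Almost surely, $A(1)\subset A(2)\subset\dots\subset A(m)$.
\end{assumption}

Since $\cC_j^t$ shrinks as $t$ grows, this holds if subsets of informative sets are informative. In regression it also holds if the prediction sets are almost surely intervals and subintervals of informative intervals are informative. Thus it follows from Assumption~2 of \citet{gazin}.

\section{Main results}

\subsection{FCR control for \texttt{InfoSP}}

\begin{definition}[\citealp{gazin}]\label{def:infosp}
Let $R=\max\{r\in\{0,\dots,m\}:|A(r)|\ge r\}$. The procedure \textnormal{\texttt{InfoSP}} selects $\cS=A(R)$ and reports $\cC_i^{t_R}$ for each $i\in\cS$.
\end{definition}

Under Assumption~\ref{as:mono} we have $|\cS|=R$, since otherwise $r=|\cS|>R$ would satisfy $|A(r)|\ge r$. The original definition applies the procedure of \citet{BH1995} (BH) to $(q_j)_{j\in[m]}$, where $q_j$ is the smallest level at which position $j$ is informative. As $A(r)=\{j:q_j\le t_r\}$ for $r\in[m]$, the two definitions agree.

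\begin{theorem}\label{th:main}
Under Assumption~\ref{as:mono}, \textnormal{\texttt{InfoSP}} satisfies $\FCR\le\alpha$ in the iid model with full calibration, and in the class-conditional model with class calibration.
\end{theorem}

This is Theorem~3.1 of \citet{gazin}, without its assumptions of distinct scores and right continuity.

\subsection{Proof of Theorem~\ref{th:main}}\label{sec:proof}

Fix $i\in[m]$, and write $G=G_i$ and $N=|G|$. For $k\in G$, let \emph{run $k$} be the procedure applied to the data with $Z_k$ and $Z_{n+i}$ exchanged. Write $A_k(\cdot)$ and $R_k$ for the values of $A(\cdot)$ and $R$ in that run. The runs that make an error at position $i$ are indexed by
\[
B=\{k\in G:\text{run $k$ selects position $i$, and the set it reports there misses $Y_k$}\}.
\]
By \eqref{eq:swap}, all the runs have the same law. Hence almost surely they all satisfy the inclusions of Assumption~\ref{as:mono}, and the $i$th term of \eqref{eq:fcr} equals
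\begin{equation}\label{eq:avg}
\E\bigg[\frac1N\sum_{k\in B}\frac1{R_k}\bigg].
\end{equation}

\begin{lemma}\label{lem:count}
If $B\neq\emptyset$, then the $R_k$, $k\in B$, have a common value $r\ge 1$, and $|B|\le Nt_r$.
\end{lemma}

By the lemma, the quantity in brackets in \eqref{eq:avg} is either zero or at most $t_r/r=\alpha/m$. Summing over $i$ proves the theorem.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
With the scores $V_h$ indexed as in the original data, put
\[
\pi_k(s)=\frac{1+|\{h\in G\setminus\{k\}:V_h\ge s\}|}{N},
\qquad
F(s)=\frac{|\{h\in G:V_h\ge s\}|}{N}.
\]
In run $k$, a label with score $s$ has $p$-value $\pi_k(s)$. The only exceptions are the labels $y\ne Y_{n+i}$ under class calibration, and their calibration scores are the same in every run. The functions $\pi_k$ and $F$ are nonincreasing and agree for $s\le V_k$. Therefore
\begin{equation}\label{eq:key}
F(V_k)\le t\quad\Longrightarrow\quad\{s:\pi_k(s)>t\}=\{s:F(s)>t\}.
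\end{equation}

Let $r=\max_{k\in B}R_k$. Each run $k\in B$ misses $Y_k$, whose $p$-value is $\pi_k(V_k)=F(V_k)$, so
\begin{equation}\label{eq:miss}
F(V_k)\le t_{R_k}\le t_r,\qquad k\in B.
\end{equation}
Taking the $k\in B$ with the smallest score gives $|B|\le NF(V_k)\le Nt_r$.

By \eqref{eq:key} and \eqref{eq:miss}, the level-$t_r$ sets at the positions $j\ne i$ are the same in all runs $k\in B$. In each of these runs we also have $i\in A_k(R_k)\subset A_k(r)$. So the set $A_k(r)$ does not depend on $k\in B$. It has at least $r$ elements, because $R_k=r$ for some $k\in B$. Hence $R_k\ge r$, and so $R_k=r$, for every $k\in B$.
\end{proof}

\begin{remark}
The score function may also depend symmetrically on $X_1,\dots,X_{n+m}$, as in Assumption~6 of \citet{gazin}, since all runs then use the same function. Reported sets may be enlarged afterwards, for instance to avoid empty sets, since this creates no error.
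\end{remark}

\begin{remark}
A selected outcome that lies in no informative set is necessarily missed. As \citet{gazin} note, the theorem therefore also bounds by $\alpha$ the false discovery rate (FDR) for the hypotheses $Y_{n+i}\notin\bigcup_{C\in\cI}C$.
\end{remark}

\subsection{FCR control for \texttt{InfoSCOP}}\label{sec:scop}

The procedure \texttt{InfoSCOP} sets aside $n_0<n$ calibration points. From these points and the remaining covariates it computes an initial selection $\cS^{(0)}\subset\{n_0+1,\dots,n+m\}$. This selection must be \emph{equivariant}: exchanging two of the remaining covariates exchanges the corresponding indices in $\cS^{(0)}$. Then \texttt{InfoSP} is run with full calibration on the calibration and test points in $\cS^{(0)}$, with $m$ replaced by the number of retained test points.

\begin{corollary}[Theorem~3.3 of \citealp{gazin}]\label{cor:scop}
In the iid model, if Assumption~\ref{as:mono} holds for the retained sample, then \textnormal{\texttt{InfoSCOP}} satisfies $\FCR\le\alpha$.
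\end{corollary}

The deduction is the one used by these authors. It is included in \S\ref{sec:proofscop} for completeness.

\section{Application to non-monotone informativeness}\label{sec:nonmono}

Some natural requirements are not inherited by subsets. One may want exactly one label, or a set of labels that forms a whole branch of a taxonomy, or a connected prediction region. Assumption~\ref{as:mono} can then fail. One can still discard the uninformative sets, adjust the level, and repeat, as in \citet{gao} and Remark~3.1 of \citet{gazin}.

\begin{definition}\label{def:iter}
Let $\cS_0=[m]$ and $\cS_{u+1}=\cS_u\cap A(|\cS_u|)$ for $u\ge0$. \emph{Iterative} \textnormal{\texttt{InfoSP}} selects the limit $\cS_\infty$ of this decreasing sequence, and reports the prediction sets at level $\alpha|\cS_\infty|/m$.
\end{definition}

Every reported set is informative, because $\cS_\infty\subset A(|\cS_\infty|)$. This inclusion also gives $|\cS_\infty|\le R$. Under Assumption~\ref{as:mono}, induction shows that $A(R)\subset\cS_u$ for all $u$, so the procedure is then \texttt{InfoSP} itself.

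\begin{theorem}\label{th:iter}
For any collection $\cI$, iterative \textnormal{\texttt{InfoSP}} satisfies $\FCR\le\alpha$ in the iid model with full calibration, and in the class-conditional model with class calibration.
\end{theorem}

The proof, in \S\ref{sec:proofiter}, shows that the runs in $B$ go through identical iterations. The general theorem of \citet{gazin} does not apply here, because the selection need not be concordant (Remark~\ref{rem:notconc}).

\section{Conclusion and discussion}

The validity of \texttt{InfoSP} comes from a familiar fact: exchanging two scores above a quantile does not move that quantile. All exchanges that produce an error at a given position therefore lead to the same number of selections. This number then cancels between the adjusted level and the denominator of the FCR.

The argument uses the form of conformal $p$-values. For these $p$-values, a similar count also gives the guarantee of \citet{gazin} for all concordant selection rules (\S\ref{sec:conc}). It adds nothing to their treatment of abstract $p$-value families, where the dependence property is a hypothesis. Finally, Theorem~\ref{th:iter} concerns validity only. With a non-monotone $\cI$, a discarded position might have become informative at a later level, and we have not studied the resulting loss of power.

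\appendix

\section{Connections to existing works}\label{sec:connections}

The first proof in \citet{gazin} has three stages.
\begin{enumerate}
\item The selection is shown to be concordant, using a leave-one-out identity for BH and the monotonicity of $q_j$ in the $p$-values (their Proposition~C.4 and Lemma~C.5).
\item For each model, a conditioning variable is constructed. Given this variable, $p_i^{(Y_{n+i})}$ is super-uniform, and the $p$-values of the other positions are nondecreasing functions of it (Propositions~C.2 and~C.3). This stage uses the absence of ties.
\item Lemma~3.2(i) of \citet{BR2008} is applied conditionally (Theorem~C.1).
\end{enumerate}
Their second proof reuses stage~2 to obtain the positive regression dependence (PRDS) of \citet{BY2001}, and applies part~(ii) of the same lemma. None of the three stages occurs in \S\ref{sec:proof}. They serve to control a denominator that varies with $p_i^{(Y_{n+i})}$, whereas Lemma~\ref{lem:count} shows that it is constant over the runs that contribute to the error.

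PRDS is also the route to FDR control in \citet{bates}, \citet{jincandes} and \citet[Chapter~10]{ABB}. For conformal selection with tied scores, \citet{choi} adds random marks, conditions on the marked sample and uses monotonicity in the rank. Later work on informative sets introduces new procedures with more power. \citet{li} analyse theirs for exchangeable data through PRDS and a leave-one-out argument. \citet{solomon} calibrate an oracle rule for a finite $\cI$ in the iid model.

The closest argument is that of \citet{marandon}. It forms auxiliary $p$-values that are symmetric in the pool; these are the values of our function $F$. It then runs a second BH procedure on them, compares it with the real one (their Lemma~D.6), and uses the law of the test rank given the unordered pool. \citet{gazin} use this method for a special case with two classes (their Proposition~5.1). Related symmetrizations appear in \citet{huo} and, with e-values, in \citet{baijin}. The idea of comparing with $F$ comes from this line of work. Our proof compares actual runs with each other, at a single level. It thus needs no second procedure, no comparison lemma for BH and no conditional law. It also works with the sets themselves, so the $q_j$ never have to be analysed.

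The other ingredients are classical. Implication \eqref{eq:key} is the $p$-value form of the usual quantile argument for conformal coverage; see the proof of Lemma~1 in \citet{tibshirani}. Bounding $|B|$ through its smallest score is the standard count behind the validity of conformal and permutation $p$-values \citep{vovk,harrison}. Rerunning a selection rule after exchanging a test point and a calibration point is the device with which \citet{jinren} build their prediction sets. Here it is used only in the analysis.

Finally, Lemma~\ref{lem:count} is a conformal counterpart of the \emph{simple} selection rules of \citet{BY2005} and \citet{BB2014}. For such rules, $|\cS|$ does not depend on the $i$th statistic as long as $i$ is selected. \citet[Corollary~1]{gao} use this kind of stability to justify iterated selection when the tasks have independent data. Theorem~\ref{th:iter} is an analogue for tasks that share a calibration sample.

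\section{FCR control for concordant selection rules}\label{sec:conc}

Let $\cS$ be a function of the conformal $p$-values, and let $\mathbf p_{-i}=(p_j^{(y)})_{j\ne i,\,y\in\mathcal Y}$. With $\mathbf p_{-i}$ held fixed, let $\rho_i(\mathbf p_{-i})$ be the smallest value of $|\cS|$ over all choices of $(p_i^{(y)})_{y}\in[0,1]^{\mathcal Y}$ for which $i$ is selected. Put $\rho_i=1$ if there is no such choice. We call the rule \emph{concordant} if every $\rho_i$ is coordinatewise nonincreasing, which is the case under Assumption~5 of \citet{gazin}. The following statement is their Theorem~C.1 for conformal $p$-values, with ties allowed. The proof is their monotonicity argument in counting form.

\begin{proposition}
In either model, a concordant rule that reports $\cC_i^{\alpha\rho_i/m}$ for each $i\in\cS$ satisfies $\FCR\le\alpha$.
\end{proposition}

\begin{proof}
Keep the notation of \S\ref{sec:proof}, but let $R_k$ be the value of $\rho_i$ in run $k$. Since $|\cS|\ge\rho_i$ when $i\in\cS$, the $i$th term of \eqref{eq:fcr} is at most \eqref{eq:avg}. If $B\ne\emptyset$, let $\ell\in B$ have the smallest score. Then $|B|\le NF(V_\ell)\le Nt_{R_\ell}$. For $k\in B$ and all $s$,
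\[
N\big(\pi_\ell(s)-\pi_k(s)\big)=\ind{V_k\ge s}-\ind{V_\ell\ge s}\ge0,
\]
so $R_k\ge R_\ell$ by concordance. Hence $\sum_{k\in B}1/R_k\le|B|/R_\ell\le N\alpha/m$. Summing over $i$ completes the proof.
\end{proof}

\begin{remark}\label{rem:notconc}
Iterative \texttt{InfoSP} need not be concordant. Take $m=K=2$ and let $\cI$ consist of the two singletons. If both $p$-values at position $2$ are at most $\alpha$, that position is discarded at once and $\rho_1=1$. Raising one of them above $\alpha$ gives $\rho_1=2$.
\end{remark}

\section{Remaining proofs}

\subsection{Proof of Corollary~\ref{cor:scop}}\label{sec:proofscop}

Fix a set $T$ such that the event $\{\cS^{(0)}=T\}$ has positive probability. Exchanging two observations with indices in $T$ preserves the law of the data and, by equivariance, this event. So \eqref{eq:swap} holds for the retained sample given $\cS^{(0)}=T$, and the proof of Theorem~\ref{th:main} bounds the conditional FCR by $\alpha$. (If $T$ contains no test point, nothing is reported.) Average over $T$. \qed

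\subsection{Proof of Theorem~\ref{th:iter}}\label{sec:proofiter}

Define the runs and the set $B$ as in \S\ref{sec:proof}, now for the iterative procedure, and let $R_k$ be the number of positions selected in run $k$. Formula \eqref{eq:avg} and implication \eqref{eq:key} still hold, so it suffices to prove the conclusion of Lemma~\ref{lem:count}.

Let $\ell\in B$ have the smallest score, and put $r=R_\ell$. Run $\ell$ misses $Y_\ell$, so $|B|\le NF(V_\ell)\le Nt_r$. Let $k\in B$. Since $F(V_k)\le F(V_\ell)\le t_r$, implication \eqref{eq:key} gives
\[
A_k(r')\setminus\{i\}=A_\ell(r')\setminus\{i\}\qquad\text{for } r\le r'\le m.
\]
Both runs start from $[m]$. Suppose that they have reached the same set $\cS_u$. Its size is at least $r$, because it contains the final selection of run $\ell$. By the last display, the next sets in the two runs agree outside position $i$. Both contain $i$, because $k,\ell\in B$. By induction the two runs agree at every step, and $R_k=r$. \qed

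\end{document}
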